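# Root-Mixture Information-Directed Sampling for Asymptotic Optimality on Every Bernoulli Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian information-directed sampling (IDS) trades expected regret against information about the optimal arm. It has been open whether IDS attains the Lai–Robbins bound on every instance, and whether the choice of information measure matters to its regret. We answer both questions for Bernoulli bandits with uniform priors. With mutual information, IDS has polynomial regret on some fixed three-armed instances, and we find the exact exponent. To remove this failure, we mix mutual information with the information gain of the Tsallis entropy of order $1/2$. The resulting algorithm attains the Lai–Robbins bound for all means in $(0,1)^K$, ties included, and has Bayesian regret $O(\sqrt{KT})$. These results come from an analysis of all orders $\beta\in(0,1]$, which shows that $1/2$ is the only order that is optimal on every instance. We also show that without randomization every order has polynomial regret.

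**Keywords and phrases:** information-directed sampling, Lai–Robbins bound, Tsallis entropy, tied arms, randomization.

## 1 Introduction

We study information-directed sampling (IDS) on the $K$-armed Bernoulli bandit. In each round, IDS draws an arm from the distribution that minimizes squared posterior regret per unit of information about the optimal arm. Russo and Van Roy (2018) bounded its Bayesian regret. They also reported simulations suggesting that, with independent uniform priors, it attains the frequentist lower bound of Lai and Robbins (1985), and they left this unproved. Devraj et al. (2021) later asked whether measures other than mutual information can improve the realized performance of IDS, beyond improving its analysis.

Both questions turn on instances in which two arms have the same mean. A tie supplies cheap information about the identity of the optimal arm for ever. Mutual information lets this supply crowd out the exploration of other arms. When the tie is for first place, IDS explores exactly half as much as the Lai–Robbins bound requires. When it is for second place, the best arm can be abandoned, and expected regret can grow polynomially.

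We propose root-mixture information-directed sampling (RMIDS), which adds to mutual information the expected decrease in the Tsallis entropy of order $1/2$. Any positive weight on this term gives asymptotic optimality on every instance. RMIDS depends only on the current posterior. It needs no horizon, confidence level or forced exploration.

We know of no earlier Bayesian IDS algorithm that is proved asymptotically optimal on every instance. Nor do we know of an earlier separation, polynomial against logarithmic on a fixed instance, between two information measures for IDS.

Section 2 discusses related work, Section 3 fixes notation, and Section 4 reviews IDS. Section 5 defines RMIDS, Section 6 states the results, and Section 7 evaluates them on an example. All proofs are in the Supplementary Materials.

## 2 Related works

KL-UCB (Garivier and Cappé, 2011) and Thompson sampling (Kaufmann et al., 2012; Agrawal and Goyal, 2013) attain the Lai–Robbins bound for Bernoulli rewards. The closest result for IDS is due to Kirschner et al. (2021), who give an asymptotically optimal frequentist variant for Gaussian linear bandits. However, it uses confidence-based gaps, a surrogate information gain and an explicit exploitation test. Its analysis also assumes a unique optimal action. Hirling et al. (2025) study IDS on Bernoulli bandits whose unknown parameter takes two values.

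The Tsallis entropy of order $1/2$ is a standard regularizer for adversarial bandits (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). Lattimore and Szepesvári (2019) used it in the information ratio to obtain $O(\sqrt{KT})$ Bayesian regret. Devraj et al. (2021) studied IDS with this entropy alone, which is the endpoint $w=1$ of our algorithm. Neither paper gives instance-wise asymptotics. Suder and Laber (2025) use a convex combination of information gains in frequentist IDS, and bound its information ratio by that of one component. We use this technique in Proposition 4.

Kirschner and Krause (2018) proved regret bounds for a deterministic frequentist IDS. Russo and Van Roy (2018) showed that stationary deterministic Bayesian policies can fail, but their example needs an arm whose mean is known. Ours uses independent uniform priors.

Rare underestimation of the best arm is a known source of polynomial rates. Fan and Glynn (2021) use it to obtain regret tails, whose exponent is the ratio of divergences that we call $\kappa$. Komiyama (2022) uses it, together with two competing inferior arms, against Bayes optimal best-arm identification.

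## 3 Setup and notation

An instance is a vector $\mu\in(0,1)^K$ whose coordinates are not all equal. In round $t$ the agent selects an arm $A_t$ and observes a Bernoulli reward with mean $\mu_{A_t}$. Let $\mu^*=\max_a\mu_a$, and let $N_a(t)$ count the plays of arm $a$ in the first $t$ rounds. The regret is
$$\mathcal R_T=\sum_a(\mu^*-\mu_a)\,\mathbb E N_a(T).$$
A value is *tied* if it is the mean of at least two arms. Let $d(x,y)$ be the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $y$, and put
$$\Lambda(\mu)=\sum_{a:\mu_a<\mu^*}\frac{\mu^*-\mu_a}{d(\mu_a,\mu^*)}.$$

**Theorem 1 (Lai and Robbins, 1985).** *If a policy has $\mathcal R_T\le T^{o(1)}$ on every instance, then $\liminf_T\mathcal R_T/\log T\ge\Lambda(\mu)$ on every instance.*

A policy is *asymptotically optimal* if $\mathcal R_T/\log T\to\Lambda(\mu)$ on every instance.

The agent models the means by independent uniform variables $\theta_1,\dots,\theta_K$. We write $\Pi$ and $\mathbb E_\Pi$ for probability and expectation under the current posterior, and $\mathbb P$ and $\mathbb E$ for those under the true instance. We usually omit the round index. If arm $a$ has been played $n_a$ times with average reward $\hat\mu_a$, its posterior is $\mathrm{Beta}(1+n_a\hat\mu_a,\,1+n_a(1-\hat\mu_a))$. With $A^*=\arg\max_a\theta_a$, define
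$$m_a=\mathbb E_\Pi\theta_a,\qquad \alpha_a=\Pi(A^*=a),$$
$$\Delta_a=\mathbb E_\Pi[\theta_{A^*}-\theta_a],\qquad \delta_{ab}=\mathbb E_\Pi[\theta_a\mid A^*=b]-m_a .$$

## 4 Review of information-directed sampling

Let $I_a$ measure the information gained by playing arm $a$. For a distribution $\pi$ on the arms, put $\Delta(\pi)=\sum_a\pi_a\Delta_a$ and $I(\pi)=\sum_a\pi_aI_a$. IDS samples from a minimizer of the *information ratio*
$$\Psi(\pi)=\Delta(\pi)^2/I(\pi).$$
*Deterministic IDS* minimizes $\Psi$ over single arms. Our results hold for any rule for choosing among minimizers.

Russo and Van Roy (2018) take $I_a$ to be either the mutual information between $A^*$ and the next reward,
$$I_a^{(1)}=\sum_b\alpha_b\,d(m_a+\delta_{ab},m_a),$$
or its variance-based substitute $\sum_b\alpha_b\delta_{ab}^2$.

An informal calculation shows why ties matter. Suppose the two leading arms have equal means and each has been played of order $t$ times. Playing either one costs posterior regret of order $t^{-1/2}$ and yields information of order $t^{-1}$. The information per unit of regret is therefore $t^{-1/2}$. A neglected third arm $a$ costs constant regret and yields information of order $\alpha_a$. IDS thus drops this arm once $\alpha_a$ falls below $t^{-1/2}$. The Lai–Robbins bound calls for exploring it until $\alpha_a$ is about $t^{-1}$.

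## 5 Root-mixture information-directed sampling

The two thresholds would agree if the neglected arm were credited with information $\sqrt{\alpha_a}$. For $\beta\in(0,1)$, let
$$H_\beta(\alpha)=\frac{\sum_b\alpha_b^\beta-1}{1-\beta}$$
be the Tsallis entropy, and let $H_1$ be the Shannon entropy. Let $I_a^{(\beta)}$ be the posterior expected decrease in $H_\beta(\alpha)$ from one play of arm $a$. In particular,
$$I_a^{(1/2)}=\sum_b\sqrt{\alpha_b}\;h^2(m_a+\delta_{ab},m_a),$$
where $h^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2$. This formula uses the same posterior integrals as mutual information.

> **Algorithm 1: RMIDS**
>
> Input: mixture weight $w\in(0,1]$.
>
> For $t=1,2,\dots$:
> 1. Compute $m_a,\alpha_a,\Delta_a,\delta_{ab}$ from the posterior.
> 2. Set $I_a\leftarrow wI_a^{(1/2)}+(1-w)I_a^{(1)}$.
> 3. Choose $\pi\in\arg\min_{\pi'}\Delta(\pi')^2/I(\pi')$.
> 4. Play $A_t\sim\pi$, observe the reward and update the posterior.

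We analyze all these criteria together. An information gain has **order** $\beta\in(0,1]$ if there is $c_0>0$ such that, for every history and every arm,
$$c_0\sum_b\alpha_b^\beta\delta_{ab}^2\;\le\; I_a\;\le\;\frac{\sum_b\alpha_b^\beta\delta_{ab}^2}{m_a(1-m_a)}.\tag{1}$$

**Proposition 1.** *The gain $I^{(\beta)}$ has order $\beta$, with $c_0=\beta/2$. A finite convex combination of gains has the smallest order among its components of positive weight.*

Thus both criteria of Russo and Van Roy have order $1$, and RMIDS has order $1/2$. The simpler gain $\sum_b\sqrt{\alpha_b}\,\delta_{ab}^2$ also has order $1/2$.

## 6 Regret analysis

When the optimal arm is unique, let $\mu_{(2)}$ be the second-largest mean and define
$$\kappa=\frac{\log(1-\mu^*)}{\log(1-\mu_{(2)})}>1.$$
The three cases of our main result cover all instances.

**Proposition 2.** *Run IDS with an information gain of order $\beta\in(0,1]$.*

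*(a) If $\mu^*$ is tied, then $\mathcal R_T/\log T\to\Lambda(\mu)/(2\beta)$.*

*(b) If $\mu^*$ is not tied, and either $\mu_{(2)}$ is not tied or $\kappa>2\beta$, then $\mathcal R_T/\log T\to\Lambda(\mu)$.*

*(c) If $\mu^*$ is not tied, $\mu_{(2)}$ is tied and $\kappa\le2\beta$, then $\mathcal R_T=T^{1-\kappa/(2\beta)+o(1)}$.*

*The lower bound in (c) holds uniformly over instances within distance $T^{-1/2}$ of $\mu$.*

For $\beta=1/2$, case (c) is empty and the limits in (a) and (b) agree. For $\beta<1/2$, the limit in (a) is too large. For $\beta>1/2$, case (c) gives polynomial regret when $\mu_{(2)}$ is close enough to $\mu^*$. This proves the following.

**Corollary 1.** *RMIDS is asymptotically optimal for every $w\in(0,1]$. For $K\ge3$, IDS with a gain of order $\beta$ is asymptotically optimal if and only if $\beta=1/2$. In particular, neither mutual-information IDS nor variance-based IDS is asymptotically optimal.*

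No order works without randomization.

**Proposition 3.** *Run deterministic IDS with a gain of order $\beta\in(0,1]$. If $\mu^*$ is tied, then almost surely, for every suboptimal arm $a$,*
$$\frac{N_a(T)}{\log T}\to\frac1{(2+\beta)\,d(\mu_a,\mu^*)}.$$
*If $\mu^*$ is not tied and $\mu_{(2)}$ is tied, then $\mathcal R_T\ge T^{1-\kappa/(2+\beta)-o(1)}$.*

Finally, the mixture retains the known Bayesian guarantees of both its components, up to constants.

**Proposition 4.** *Run RMIDS with any prior that has a density on $[0,1]^K$. Its regret averaged over that prior is at most $\sqrt{8KT/w}$. Let $H_1>0$ and $H_{1/2}$ be the prior entropies of $A^*$. For $w=H_1/(H_1+H_{1/2})$, the averaged regret is at most $2\sqrt{KT\min\{4,H_1\}}$.*

## 7 Worked example

The table evaluates Propositions 2 and 3 on two instances. For the second, $\kappa\approx1.598$. The entries are computed from the formulas and are not simulations.

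| Algorithm | Plays of arm 3 at $\mu=(0.3,0.3,0.2)$, relative to Lai–Robbins | Regret at $\mu=(0.3,0.2,0.2)$ for large $T$ |
|---|---|---|
| IDS with mutual information | $1/2$ | $T^{0.2007\ldots+o(1)}$ |
| Its deterministic version | $1/3$ | at least $T^{0.46}$ |
| RMIDS | $1$ | $(1+o(1))\Lambda(\mu)\log T$ |
| Its deterministic version | $2/5$ | at least $T^{0.36}$ |

## 8 Discussion

The information measure decides whether Bayesian IDS is asymptotically optimal. Orders above $1/2$ explore too little in the presence of ties, and orders below $1/2$ explore too much. Mixing the order-$1/2$ gain into mutual information removes the failure and keeps the Bayesian guarantees.

Our frequentist results are asymptotic and concern Bernoulli rewards with uniform priors. On the boundary $\kappa=2\beta$, which does not arise for RMIDS, the proof gives polylogarithmic regret but not its exact order. For deterministic IDS we prove only a lower bound on the regret exponent.

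# Supplementary Materials

## A Notation and lemmas

Except in the proofs of Propositions 1 and 4, the prior is uniform and the gain has order $\beta$. Positive constants $c,C$ may change between occurrences. They depend only on $\mu,\beta,c_0$, and on a tolerance $\eta$ once it is fixed. Fix a closed interval $J\subset(0,1)$ containing all the means in its interior. Put $d^-(x,y)=d(x,y)\mathbf 1\{x<y\}$.

In a given round, let $o$ maximize $\alpha_o$ and put $p=1-\alpha_o$. For the sampling distribution $\pi$ of that round, write $\bar\Delta=\Delta(\pi)$, $\bar I=I(\pi)$ and $\rho=\bar I/\bar\Delta$. All $\alpha_a,\Delta_a,\delta_{aa}$ and $I_a$ are positive. The tower rule gives
$$\sum_b\alpha_b\delta_{ab}=0,\qquad \Delta(\alpha)=\sum_b\alpha_b\Delta_b=\sum_b\alpha_b\delta_{bb}.\tag{2}$$

Define $\varphi(x)=x^\beta\log^2(e/x)$ on $(0,1]$. Then $\varphi(x)\le Cx^{\beta/2}$. Also $\varphi(x)\le C\varphi(y)$ whenever $x\le2y$. For $x\le y$ this follows from $\varphi(x)\le\varphi(y)\varphi(x/y)$, and for $y\le x\le2y$ it is immediate.

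We generate an independent reward sequence for each arm in advance. Let $\hat\mu_{a,n}$ be the average of its first $n$ entries. Expressions $n\,d(\cdot,\cdot)$ are zero when $n=0$. With $\pi_s$ the sampling distribution in round $s$, set
$$W_a(t)=\max_{n\le t}n\,d(\hat\mu_{a,n},\mu_a),\qquad W(t)=\sum_aW_a(t),\qquad Z_s=\sum_a\frac{\pi_s(a)}{N_a(s-1)+1}.$$
The variables $W_a(t)$ are independent across arms.

For a horizon $t$ we use the following conventions. All statements involving them are for sufficiently large $t$.

- We write $\lambda=\log t$, and $x\lesssim y$ means $x\le C\lambda^Cy$.
- The symbol $\varepsilon_t$ denotes a quantity of the form $Ce^{-c\lambda^2}$. Such quantities are summable in $t$.
- In a round $s\le t+1$, arm $a$ is *heavy* if $n_a\ge\lambda^3$ and *light* otherwise.
- The good event is $G_t=\{W(t)\le\lambda^2,\ \sum_{s\le t}Z_s\le3\lambda^2\}$.

We need two published inequalities.

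**Theorem 2 (Garivier, 2013; see also Garivier and Cappé, 2011).** *For $t\ge2$ and $x>0$, $\mathbb P(W_a(t)\ge x)\le2e\lceil x\log t\rceil e^{-x}$.*

**Theorem 3 (Lovász and Vempala, 2007).** *A real random variable with a log-concave density differs from its mean by more than $x$ standard deviations with probability at most $e^{1-x}$.*

The first lemma collects consequences of minimizing the information ratio. The inequality $\bar\Delta\le2\Delta_b$ is known (Kirschner et al., 2020).

**Lemma 1.** *In every round of randomized IDS:*

*(a) $I_b\le2\rho\Delta_b$ and $\bar\Delta\le2\Delta_b$ for every arm $b$.*

*(b) If $\pi_a>0$ and $\Delta_a\ge\bar\Delta$, then $\rho\le I_a/\Delta_a$.*

*(c) $\bar\Delta\le C\rho\,p^{1-\beta}$. Equivalently, $\bar\Delta^2\le Cp^{1-\beta}\bar I$.*

**Lemma 2.** *For every history and arm, $I_a\le C\varphi(\min\{\alpha_a,p\})/(n_a+1)$.*

**Lemma 3.** *Let $\theta$ have the posterior after $n$ rewards with average $x$, and let $f$ be its density. For $y\in(0,1)$ put $z=n\,d^-(x,y)$.*

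*(a) $c\sqrt{n+1}\,e^{-nd(x,y)}\le f(y)\le n+1$, and $\Pi(\theta>y)\le e^{-z}$.*

*(b) If $y\in J$, then $\Pi(\theta>y)$ and $\sqrt{n+1}\,\mathbb E_\Pi(\theta-y)^+$ are both at least $ce^{-z}/(1+z)$.*

*The corresponding statements hold for lower tails.*

We record three consequences, valid in all rounds $s\le t+1$. First, Lemma 3(a) and Pinsker's inequality give, on $G_t$,
$$\Pi(|\theta_a-\mu_a|>v)\le2e^{-n_av^2/2}\quad\text{if }n_av^2\ge4\lambda^2.\tag{3}$$
For a heavy arm and fixed $v>0$, this probability is at most $\varepsilon_t$. Second, Lemma 3(b) gives
$$\min\left\{\Pi(\theta_a>\mu_a),\ \Pi(\theta_a<\mu_a),\ \sqrt{t+1}\,\mathbb E_\Pi(\theta_a-\mu_a)^+\right\}\ge\frac{ce^{-W_a(t)}}{1+W_a(t)}.\tag{4}$$
Third, if $i\ne b$ is an optimal arm, then $\Delta_b\ge\Pi(\theta_b<\mu_b)\,\mathbb E_\Pi(\theta_i-\mu_b)^+$. When $W(t)\le\sqrt\lambda$, it follows from (4) that
$$\Delta_b\ge t^{-o(1)}\quad\text{for every suboptimal arm }b,\tag{5}$$
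$$\Delta_b\ge t^{-1/2-o(1)}\quad\text{for every arm }b,\text{ if }\mu^*\text{ is tied}.\tag{6}$$
These $o(1)$ terms are deterministic.

**Lemma 4.** *For any policy, $\mathbb P(G_t^c)\le\varepsilon_t$, and $\mathbb P(G_t\cap\{W(t)\ge x\})\lesssim e^{-x}$ uniformly in $x$.*

**Lemma 5.** *Suppose $G_t$ holds and arm $a$ is heavy in a round $s\le t+1$.*

*(a) Every $b\ne a$ satisfies $\alpha_b\lesssim\sqrt{n_b+1}\,\Delta_a+\varepsilon_t$.*

*Suppose also that $n_a\gtrsim t$ and $\Delta_a\lesssim t^{-1/3}$. Put $\nu=\mu_a$ and $z_b=n_bd^-(\hat\mu_b,\nu)$.*

*(b) Every arm with mean above $\nu$ is light. Every heavy arm $b$ with mean below $\nu$ has $\alpha_b\le\varepsilon_t$.*

*(c) Every light arm $b$ satisfies $\alpha_b\gtrsim e^{-z_b}$ and $I_b\gtrsim\alpha_b^\beta$.*

The last lemma says how much evidence IDS must hold against an arm that it neglects.

**Lemma 6.** *For randomized IDS, on $G_t$, there are a round $s\le t$ and an arm $a$ with $n_a\gtrsim t$ for which the following holds. Put $\nu=\mu_a$, $z_b=n_bd^-(\hat\mu_b,\nu)$ and $W^\nu=\sum_{i:\mu_i=\nu}W_i(t)$. Every arm with mean above $\nu$ is light, and every light arm $b$ satisfies*
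$$z_b\ge\lambda-C\log\lambda\quad\text{if }\nu\text{ is not tied},$$
$$\min\{z_b,\ \beta z_b+(1-\beta)W^\nu\}\ge\lambda/2-C\log\lambda\quad\text{if }\nu\text{ is tied}.$$

## B Proofs of theoretical results

### B.1 Proof of Lemma 1

The derivative of $\log\Psi$ at $\pi$ in the direction of arm $b$ is $2\Delta_b/\bar\Delta-I_b/\bar I-1$. These derivatives are nonnegative and have $\pi$-average zero. Hence
$$I_b\le\rho(2\Delta_b-\bar\Delta),$$
with equality when $\pi_b>0$. This gives (a) and (b).

By (2), $\Delta(\alpha)=\sum_{b\ne o}\alpha_b(\delta_{bb}-\delta_{ob})$. Take $b\ne o$ and $a\in\{b,o\}$, so that $\alpha_b\le p$ and $\alpha_b\le\alpha_a$. By (1) and part (a),
$$(\alpha_b\delta_{ab})^2\le p^{1-\beta}\alpha_a\frac{I_a}{c_0}\le\frac{2\rho\,p^{1-\beta}}{c_0}\,\Delta(\alpha).$$
Summing the square roots of these $2(K-1)$ terms gives $\Delta(\alpha)\le8K^2\rho\,p^{1-\beta}/c_0$. Part (a) gives $\bar\Delta\le2\Delta(\alpha)$, and (c) follows. ∎

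### B.2 Proof of Lemma 2

Put $X=\theta_a-m_a$. Its density is log-concave and its variance is $\sigma^2=m_a(1-m_a)/(n_a+3)$. For an event $S$ of posterior probability $x$, Theorem 3 gives
$$\mathbb E_\Pi[|X|\mathbf 1_S]\le\int_0^\infty\min\{x,e^{1-v/\sigma}\}\,dv\le2\sigma x\log(e/x).\tag{7}$$

We claim that $\alpha_b|\delta_{ab}|\le\mathbb E_\Pi[|X|\mathbf 1_S]$ both for $S=\{A^*=a\}$ and for its complement. For $b=a$ this follows from $\mathbb E_\Pi X=0$. For $b\ne a$, the complement contains $\{A^*=b\}$, which gives one of the two bounds. For the other, note that $B=\arg\max_{i\ne a}\theta_i$ is independent of $X$, so
$$\alpha_b\delta_{ab}=-\mathbb E_\Pi[X\mathbf 1\{B=b,A^*=a\}].$$

Let $q=\min\{\alpha_a,1-\alpha_a\}$, which is at most $\min\{\alpha_a,p\}$. If $\alpha_b\ge q$, the claim and (7) give
$$\alpha_b^\beta\delta_{ab}^2\le4\sigma^2\alpha_b^{\beta-2}q^2\log^2(e/q)\le4\sigma^2\varphi(q).$$
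If $\alpha_b<q$, then (7) with $S=\{A^*=b\}$ gives $\alpha_b^\beta\delta_{ab}^2\le4\sigma^2\varphi(\alpha_b)\le C\sigma^2\varphi(q)$. Sum over $b$ and apply (1). ∎

### B.3 Proof of Lemma 3

The case $n=0$ is immediate. For $n\ge1$,
$$f(y)=(n+1)\Pr\{\mathrm{Bin}(n,x)=nx\}\,e^{-nd(x,y)}.$$
The value $nx$ is a mode of this binomial distribution, so by Chebyshev's inequality its probability is at least $c/\sqrt{n+1}$. The beta–binomial identity and the Chernoff bound give
$$\Pi(\theta>y)=\Pr\{\mathrm{Bin}(n+1,y)\le nx\}\le\Pr\{\mathrm{Bin}(n,y)\le nx\}\le e^{-z}.$$
This proves (a).

We have $\partial_vd(x,v)=(v-x)/(v(1-v))$. Let $y\in J$ and let $u\ge0$ be at most a small constant. By Pinsker's inequality,
$$nd(x,y+u)\le nd(x,y)+C\left(u\sqrt n\sqrt{nd(x,y)}+nu^2\right).\tag{8}$$
Suppose $x\le y$, and take $u=c/\sqrt{(n+1)(1+z)}$. By (a) and (8), $f\ge c\sqrt{n+1}\,e^{-z}$ on $[y,y+u]$. Integrating $f(v)$ and $(v-y)f(v)$ over this interval proves (b).

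If $x>y$, then $z=0$. The posterior is stochastically increasing in the number of successes, so we may replace $x$ by $x'=\lfloor ny\rfloor/n$. The previous case applies, with $nd(x',y)\le C$. The lower-tail statements follow by considering $1-\theta$. ∎

### B.4 Proof of Lemma 4

Theorem 2 gives $\mathbb P(W(t)>\lambda^2)\le\varepsilon_t$. Let $\xi_s=1/(N_{A_s}(s-1)+1)\in[0,1]$. Its conditional mean given the past is $Z_s$, and $\sum_{s\le t}\xi_s\le K(1+\lambda)$ on every path. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_{s\le t}(Z_s/2-\xi_s)\Big)\le1.$$
Markov's inequality now gives $\mathbb P(\sum_{s\le t}Z_s>3\lambda^2)\le\varepsilon_t$.

Theorem 2 also gives
$$\mathbb E\big[e^{W_a(t)}\mathbf 1\{W_a(t)\le\lambda^2\}\big]\le1+\int_0^{\lambda^2}e^x\,\mathbb P(W_a(t)\ge x)\,dx\lesssim1.$$
By independence, $\mathbb E[e^{W(t)}\mathbf 1_{G_t}]\lesssim1$. Markov's inequality gives the second assertion. ∎

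### B.5 Proof of Lemma 5

For $y\in J$, Lemma 3 gives
$$\Pi(\theta_b>y)\le C(1+\lambda^2)\sqrt{n_b+1}\,\mathbb E_\Pi(\theta_b-y)^++e^{-\lambda^2},$$
by treating $z\le\lambda^2$ and $z>\lambda^2$ separately. Average this over $y=\theta_a$. By (3), $\Pi(\theta_a\notin J)\le\varepsilon_t$. Since $\alpha_b\le\Pi(\theta_b>\theta_a)$ and $\mathbb E_\Pi(\theta_b-\theta_a)^+\le\Delta_a$, we obtain (a).

If $b$ were heavy with $\mu_b>\nu$, then (3) would give $\Delta_a\ge m_b-m_a\ge c$, a contradiction. The second statement of (b) also follows from (3).

For (c), put $u=t^{-1/4}$ and $y=\nu+2u$. By (3), $\Pi(|\theta_a-\nu|>u)\le e^{-t^{1/3}}$. Markov's inequality then gives
$$\Pi(\theta_{A^*}>y)\le e^{-t^{1/3}}+\Delta_a/u\lesssim t^{-1/12}.\tag{9}$$
Let $b$ be light. By (9) and posterior independence, $\alpha_b\ge\Pi(\theta_b>y)/2$. Moreover,
$$n_bd^-(\hat\mu_b,y)\le z_b+Cn_bu\le z_b+1,\qquad z_b\le C\lambda^3.$$
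Lemma 3(b) gives $\alpha_b\gtrsim e^{-z_b}$, and in particular $\alpha_b\ge e^{-C\lambda^3}$. On $\{A^*=b\}$ we have $\theta_b\ge\theta_a$, so
$$\mathbb E_\Pi[\theta_b\mid A^*=b]\ge\nu-u-e^{-t^{1/3}}/\alpha_b\ge y-4u.$$
The density of $\theta_b$ is at most $n_b+1$, and at least half its mass lies below $y$. Hence
$$y-m_b=\mathbb E_\Pi(y-\theta_b)^+-\mathbb E_\Pi(\theta_b-y)^+\ge\frac1{8(n_b+1)}-\Pi(\theta_{A^*}>y).$$
The last two displays and (9) give $\delta_{bb}\ge c\lambda^{-3}$. By (1), $I_b\gtrsim\alpha_b^\beta$. ∎

### B.6 Proof of Lemma 6

On $G_t$, some round $s\le t$ has $Z_s\le3\lambda^2/t$. In that round, choose $a$ with $\pi_a\ge1/K$. Then $n_a\gtrsim t$ and $\Delta_a\le K\bar\Delta$. Lemmas 2 and 1(c) give
$$\bar I\lesssim\varphi(p)/t,\qquad\bar\Delta^2\lesssim p^{1-\beta}\varphi(p)/t.\tag{10}$$
Thus $\Delta_a\lesssim t^{-1/2}$, and all of Lemma 5 applies. In particular, arms with mean above $\nu$ are light, and light arms have $\alpha_b\lesssim t^{-1/2}$. Since $\alpha_o\ge1/K$, arm $o$ is heavy and has mean $\nu$.

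Fix a light arm $b$. If $z_b\ge\lambda/\beta$, the conclusions hold. Otherwise
$$p\ge\alpha_b\gtrsim e^{-z_b}\ge t^{-1/\beta}.\tag{11}$$
Then $\varphi(p)\lesssim p^\beta$, and terms $\varepsilon_t$ are negligible compared with $p$. Note also that $p\le\sum_{i\ne a}\alpha_i$.

*Suppose $\nu$ is not tied.* Every heavy arm other than $a$ then has mean below $\nu$. Lemma 5(a) and (b) give $p\lesssim\bar\Delta$. By (10), $p^2\lesssim p/t$. With (11), this gives $e^{-z_b}\lesssim1/t$.

*Suppose $\nu$ is tied.* Lemma 5(a) gives $p\lesssim\sqrt t\,\bar\Delta$. By Lemma 5(c), Lemma 1(a) and (10),
$$e^{-\beta z_b}\lesssim I_b\le\frac{2\bar I}{\bar\Delta}\lesssim\frac{p^{\beta-1}}{\sqrt t}.\tag{12}$$
Substituting $p\gtrsim e^{-z_b}$ gives $e^{-z_b}\lesssim t^{-1/2}$. Now choose $i\ne o$ with mean $\nu$. By (4),
$$p\ge\Pi(\theta_i>\nu)\,\Pi(\theta_o<\nu)\gtrsim e^{-W^\nu}.$$
Substituting this in (12) gives $e^{-\beta z_b-(1-\beta)W^\nu}\lesssim t^{-1/2}$. Taking logarithms completes the proof. ∎

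### B.7 Proof of Proposition 1

Let $Y$ be the next reward of arm $a$ under the posterior predictive distribution. Observing $Y$ multiplies $\alpha_b$ by $L_b(Y)$, where $L_b(y)=\Pi(Y=y\mid A^*=b)/\Pi(Y=y)$. Arms with $\alpha_b=0$, which may occur under other priors, are omitted. Since $\mathbb E_\Pi L_b=1$,
$$I_a^{(\beta)}=\sum_b\alpha_b^\beta\,\mathbb E_\Pi f_\beta(L_b),$$
where $f_\beta(1)=f_\beta'(1)=0$ and $f_\beta''(x)=\beta x^{\beta-2}$. For $x\ge0$, Taylor's formula gives
$$f_\beta(x)=(x-1)^2\int_0^1\beta(1-v)(1-v+vx)^{\beta-2}\,dv\le(x-1)^2.$$
The upper bound in (1) follows from $\mathbb E_\Pi(L_b-1)^2=\delta_{ab}^2/(m_a(1-m_a))$.

For $x\le1$ we have $f_\beta(x)\ge\beta(x-1)^2/2$. One of the two outcomes $y$ has $L_b(y)\le1$, and it contributes at least $\beta\delta_{ab}^2/2$ to $\mathbb E_\Pi f_\beta(L_b)$. This is the lower bound.

The statement about mixtures holds because $\alpha_b^\beta$ is nonincreasing in $\beta$. ∎

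### B.8 Proof of Proposition 2

Put $r=1/(2\beta)$ if $\mu^*$ is tied, and $r=1$ otherwise.

**Step 1: an optimal arm is played often.** For $\nu<\mu_b$, let $k_b=\log(1-\mu_b)/\log(1-\nu)>1$. The function $x\mapsto d(x,\mu_b)-k_bd(x,\nu)$ is concave, vanishes at $0$ and is positive at $\nu$. It is therefore nonnegative on $[0,\nu]$. In the notation of Lemma 6, this gives $W_b(t)\ge k_bz_b$.

For each suboptimal mean $\nu$, put $\kappa_\nu=\sum_{b:\mu_b>\nu}k_b$ and
$$\gamma_\nu=\begin{cases}\kappa_\nu,&\nu\text{ not tied},\\ \tfrac12\min\{\kappa_\nu+1,\ \kappa_\nu/\beta\},&\nu\text{ tied}.\end{cases}$$
Let $\gamma=\min_\nu\gamma_\nu$. If at least two arms have mean above $\nu$, then $\kappa_\nu>2$ and $\gamma_\nu>1$. Hence $\gamma>1$ in cases (a) and (b), and $\gamma=\kappa/(2\beta)$ in case (c).

Suppose the arm supplied by Lemma 6 has a suboptimal mean $\nu$. Let $z=\min_{b:\mu_b>\nu}z_b$, so that
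$$W(t)\ge\kappa_\nu z+W^\nu.$$
If $\nu$ is not tied, then $z\ge\lambda-C\log\lambda$. If $\nu$ is tied, put $M=\lambda/2-C\log\lambda$. The pair $(z,W^\nu)$ then satisfies
$$z\ge M,\qquad W^\nu\ge0,\qquad\beta z+(1-\beta)W^\nu\ge M.$$
On this region, $\kappa_\nu z+W^\nu$ is minimized at $(M,M)$ or at $(M/\beta,0)$. In both cases we obtain $W(t)\ge\gamma\lambda-C_1\log\lambda$ for a constant $C_1$.

Define $E_t=G_t\cap\{W(t)<\gamma\lambda-C_1\log\lambda\}$. On $E_t$, the arm supplied by Lemma 6 is optimal, so some optimal arm is heavy in round $t+1$. By Lemma 4,
$$\mathbb P(E_t^c)\lesssim t^{-\gamma}.\tag{13}$$

**Step 2: a lower bound on exploration.** The event $G_T\cap\{W(T)\le\sqrt{\log T}\}$ has probability tending to one, and it is contained in $E_T$ for large $T$. On it, apply Lemma 6 with $t=T$, so that $\nu=\mu^*$. Every suboptimal arm $a$ is either heavy or has $z_a\ge(r-o(1))\log T$.

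In the second case $n_a\ge c\log T$, because $z_a\le Cn_a$. Thus $d(\hat\mu_a,\mu_a)\le W(T)/n_a=o(1)$, and $z_a=n_a(d(\mu_a,\mu^*)+o(1))$. In either case,
$$N_a(T)\ge\frac{(r-o(1))\log T}{d(\mu_a,\mu^*)}.\tag{14}$$

**Step 3: a first upper bound.** Fix a suboptimal arm $a$ and $0<\eta<(\mu^*-\mu_a)/4$. Put $d_\eta=d(\mu_a+\eta,\mu^*-\eta)$. For a large constant $C_2$, call round $t+1$ *regular* if

1. $t\ge C_2$ and $E_t$ holds;
2. $n_a\ge C_2$ and $|\hat\mu_a-\mu_a|\le\eta$;
3. $\bar\Delta\le\Delta_a$.

Under the first two conditions, compare $a$ with a heavy optimal arm. Lemma 3(a) and (3) give
$$\Delta_a\ge c,\qquad\alpha_a\le e^{-n_ad_\eta}+\varepsilon_t.\tag{15}$$

We first count the plays of $a$ in irregular rounds. Failures of condition 1 contribute at most $C+\sum_{t<T}\mathbb P(E_t^c)$ in expectation. Arm $a$ is played at most once at each value of $n_a$, so failures of condition 2 contribute at most $C+\sum_n2e^{-2n\eta^2}\le C$.

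If only condition 3 fails, then $\bar\Delta\ge c$. Lemma 1(c) gives $\bar I\ge c$, and Lemma 2 then gives $Z_{t+1}\ge c_1$ for a constant $c_1>0$. With conditional probability at least $c_1/2$, the selected arm $b$ therefore has $n_b+1\le2/c_1$. There are at most $2K/c_1$ such selections in total. The expected number of rounds of this kind is thus at most $4K/c_1^2$.

Now consider a regular round with $\pi_a>0$. We have $\pi_a\le\bar\Delta/\Delta_a\le C\bar\Delta$. Lemma 1(b), Lemma 1(c) and Lemma 2 give $\bar\Delta\le C\varphi(\alpha_a)p^{1-\beta}$. Consider which of the two terms bounding $\alpha_a$ in (15) is larger. Every regular round satisfies either $\pi_a\le\varepsilon_t$ or
$$\pi_a\le C\bar\Delta\quad\text{and}\quad\bar\Delta\le C\varphi(e^{-n_ad_\eta})\,p^{1-\beta}.\tag{16}$$

Let $\ell_2=2\log T/(\beta d_\eta)$. In regular rounds with $n_a\ge\ell_2$, we obtain $\pi_a\le C/T+\varepsilon_t$. Summing over rounds gives
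$$\mathbb EN_a(T)\le\ell_2+C+\sum_{t<T}\mathbb P(E_t^c).\tag{17}$$
By (13), this proves the upper bound in case (c). In cases (a) and (b), it gives $\mathbb EN_a(T)=O(\log T)$.

**Step 4: refining the bound in cases (a) and (b).** Let
$$F_T=\left\{W(T)\le\sqrt{\log T},\ \ N_b(T)\le\log^2T\text{ for all suboptimal }b\right\}.$$
By Theorem 2, (17) and Markov's inequality, $\mathbb P(F_T)\to1$. Put $\ell_1=(1+\eta)r\log T/d_\eta$. We claim that for large $T$, on $F_T$, every regular round $t+1\le T$ with $n_a\ge\ell_1$ satisfies
$$\pi_a\le1/T+\varepsilon_t.\tag{18}$$
It suffices to consider rounds in which (16) holds. There
$$\bar\Delta\le T^{-(1+\eta)r\beta+o(1)}\,p^{1-\beta}.\tag{19}$$

If $\mu^*$ is tied, then $r\beta=1/2$. Since $\bar\Delta\ge\min_b\Delta_b$, inequality (19) contradicts (6) at horizon $T$. No such round exists.

If the optimal arm $i$ is unique, it is heavy at horizon $t$. On $F_T$, Lemma 5(a) gives $p\le T^{o(1)}\Delta_i+\varepsilon_t$. By (5) at horizon $T$, all other arms have $\Delta_b\ge T^{-o(1)}$. Hence
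$$p\le T^{o(1)}\bar\Delta+\varepsilon_t.$$
If the second term is the larger, then $\bar\Delta\le2\Delta_o\le2p\le4\varepsilon_t$. Otherwise, substitution in (19) gives $\bar\Delta\le T^{-1-\eta+o(1)}$. In both cases (18) follows from $\pi_a\le C\bar\Delta$.

Whether (18) holds is determined before the arm is drawn. The expected number of plays of $a$ in rounds satisfying it is therefore $O(1)$. Outside $F_T$, at most $\ell_2+1$ plays have $n_a<\ell_2$. Step 3 bounds the expected number of all remaining plays by a constant. Thus
$$\mathbb EN_a(T)\le\ell_1+(\ell_2+1)\mathbb P(F_T^c)+C=\ell_1+o(\log T).$$
Letting $\eta\to0$ and using (14) gives $\mathbb EN_a(T)/\log T\to r/d(\mu_a,\mu^*)$. This proves (a) and (b).

Convergence of the means, together with the lower bound (14) in probability, also shows that $N_a(T)/\log T$ converges to the same limit in $L^1$.

**Step 5: the lower bound in case (c).** We use the standard change of measure (Lai and Robbins, 1985; Garivier et al., 2019). Label the optimal arm $1$ and put $\nu=\mu_{(2)}$. Form $\mu'$ by replacing $\mu_1$ with $x\in(0,\nu)$, and write $\mathbb P'$ for its law. The optimum of $\mu'$ is tied. With $r'=1/(2\beta)$, put
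$$\ell=\left\lceil\frac{(r'+\eta)\log T}{d(x,\nu)}\right\rceil,\qquad S=\{N_1(T)\le\ell\}.$$
By Step 4, $\mathbb P'(S)\to1$.

The event $S$ depends only on the first $\ell$ rewards of arm $1$, the first $T$ rewards of the other arms, and the algorithm's randomization. The data processing inequality gives
$$\ell\,d(x,\mu^*)\ge d(\mathbb P'(S),\mathbb P(S))\ge\mathbb P'(S)\log\frac1{\mathbb P(S)}-\log2.$$
Therefore
$$\mathcal R_T\ge(\mu^*-\nu)(T-\ell)\,\mathbb P(S)\ge T^{1-(r'+\eta)d(x,\mu^*)/d(x,\nu)-o(1)}.$$
Letting $\eta\to0$ and $x\to0$ gives $\mathcal R_T\ge T^{1-r'\kappa-o(1)}$.

Finally, perturb $\mu$ by at most $T^{-1/2}$ and keep $\mu'$ fixed. This adds only $O(1)$ to the total divergence above, which proves the uniform statement. ∎

### B.9 Proof of Proposition 3

Suppose $\mu^*$ is tied. By Theorem 2,
$$\sum_k\mathbb P\left(W(2^{k+1})>\sqrt{k\log2}\right)<\infty.$$
Hence, almost surely, $W(t)\le\sqrt\lambda$ for all large $t$. Fix such a $t$. For a deterministic policy $\sum_{s\le t}Z_s\le K(1+\lambda)$, so $G_t$ holds.

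**Step 1: the minimum ratio.** By (2), $\sum_b\alpha_b(2\delta_{bb}-\Delta_b)=\Delta(\alpha)$. Some term is at least $\Delta(\alpha)/K$. The corresponding arm has $\Delta_b\le2\delta_{bb}$ and $\alpha_b\ge\Delta(\alpha)/(2K)$. By (1), its ratio is at most $C\Delta(\alpha)^{-\beta}$. The selected arm $a$ therefore satisfies
$$\Delta_a^2\,\Delta(\alpha)^\beta\le CI_a\le C\varphi(\alpha_a)/(n_a+1).$$
In rounds $s\le t+1$, the left side is at least $t^{-2}$ by (6). Thus $\alpha_a\ge t^{-C}$, and
$$\Delta_a^2\,\Delta(\alpha)^\beta\le CI_a\lesssim\frac{\alpha_a^\beta}{n_a+1}.\tag{20}$$

**Step 2: the lower limit.** Some round $s\le t$ has $Z_s\lesssim1/t$, so its selected arm has $n_a\gtrsim t$. Using $\Delta(\alpha)\ge\alpha_a\Delta_a$ in (20) gives
$$\Delta_a\lesssim t^{-1/(2+\beta)}\le t^{-1/3}.$$
By (5), this arm is optimal. Lemma 5(a) and (c) give $e^{-z_b}\lesssim t^{-1/(2+\beta)}$ for every light arm $b$. The argument for (14), with $r=1/(2+\beta)$, proves the lower limit. We have also shown that an optimal arm is heavy in round $t+1$.

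**Step 3: the upper limit.** Suppose a suboptimal arm $a$ is selected in round $t+1$. By (5) and (20),
$$\Psi(a)\ge t^{-o(1)}\alpha_a^{-\beta},\qquad\Delta(\alpha)\le t^{o(1)}\alpha_a.$$
Choose optimal arms $i\ne j$ with $n_i\le n_j$. By (4),
$$\alpha_i\ge\Pi(\theta_i>\mu^*)\prod_{b\ne i}\Pi(\theta_b<\mu_b)\ge t^{-o(1)}.$$
Hence $\Delta_i\le\Delta(\alpha)/\alpha_i\le t^{o(1)}\alpha_a$.

Let $f_b$ and $\Phi_b$ be the posterior density and distribution function of $\theta_b$. The beta density satisfies $(y(1-y)f_i(y))'=(n_i+2)(m_i-y)f_i(y)$. Integrate by parts and keep one nonnegative term:
$$\begin{aligned}\alpha_i\delta_{ii}&=\int_0^1(y-m_i)f_i(y)\prod_{b\ne i}\Phi_b(y)\,dy\\&\ge\frac1{n_i+2}\int_0^1y(1-y)f_i(y)f_j(y)\prod_{b\ne i,j}\Phi_b(y)\,dy.\end{aligned}$$
Restrict the integral to $[\mu^*,\mu^*+c/\sqrt{n_j+1}]$. There, Lemma 3(a) and (8) give $f_b\ge\sqrt{n_b+1}\,t^{-o(1)}$ for $b\in\{i,j\}$. By (4), $\Phi_b\ge t^{-o(1)}$ for all $b$. It follows that $\alpha_i\delta_{ii}\ge t^{-1/2-o(1)}$, and (1) gives $I_i\ge t^{-1-o(1)}$.

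Since $a$ minimizes the ratio,
$$t^{-o(1)}\alpha_a^{-\beta}\le\Psi(a)\le\Psi(i)\le t^{1+o(1)}\alpha_a^2.$$
Thus $\alpha_a\ge t^{-1/(2+\beta)-o(1)}$. If $n_a\ge\lambda^{2/3}$, then $W(t)\le\sqrt\lambda$ gives $|\hat\mu_a-\mu_a|\le\eta$ for large $t$. An optimal arm is heavy, so the bound on $\alpha_a$ in (15) applies. Whenever $a$ is selected, we therefore have
$$n_a\le\frac{(1+o(1))\log t}{(2+\beta)d_\eta}.$$
Letting $\eta\to0$ proves the upper limit.

Step 5 of Section B.8 used only convergence in probability on instances with a tied optimum. Applying it with $r'=1/(2+\beta)$ proves the regret lower bound. ∎

### B.10 Proof of Proposition 4

The component bounds follow Russo and Van Roy (2018) and Lattimore and Szepesvári (2019), and we combine them as in Suder and Laber (2025). Identity (2) and Proposition 1 hold for any prior with a density. We use the convention $0/0=0$. By the Cauchy–Schwarz inequality,
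$$\Delta(\alpha)^2\le\Big(\sum_a\alpha_a^{1-\beta}\Big)\Big(\sum_a\alpha_a^{1+\beta}\delta_{aa}^2\Big)\le\frac{2K^\beta}\beta\,I^{(\beta)}(\alpha).$$
The distribution $\alpha$ is feasible, so in each round the ratio of RMIDS is at most
$$\Gamma=\min\left\{\frac{4\sqrt K}w,\ \frac{2K}{1-w}\right\}.$$
Under the prior, the expected gains telescope. Their sum is at most $H=wH_{1/2}+(1-w)H_1$. A second use of the Cauchy–Schwarz inequality bounds the averaged regret by $\sqrt{\Gamma HT}$.

Both entropies are at most $2\sqrt K$, which gives $\sqrt{8KT/w}$. For the stated weight, $H=2wH_{1/2}=2(1-w)H_1$. Hence $\Gamma H\le\min\{16K,\,4KH_1\}$, which gives the second bound. ∎
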